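\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\X{\mathcal X}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}

\begin{document}
\title{How much Bayes can't do}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider sequential probability forecasting under log loss, where the aim is to compete, on arbitrary data, with an arbitrary set $C$ of predictors. Ryabko showed that all Bayesian mixtures over $C$ may have linear regret although sublinear regret is achievable. Here we find the exact extent of this failure. On every finite alphabet $\X$ and for every $\epsilon>0$, there is a set $C$ against which one predictor has regret at most $\epsilon$ at all times $T$, whereas every predictor that follows the members of $C$ whenever they all agree has regret at least $(1-o(1))T\log|\X|$. No larger rate can be forced. The result covers Bayes, tempered Bayes, exponential weights and plug-in rules, and nearly the same gap occurs for a set of stationary mixing processes. Conversely, for any $C$ and any predictor $\rho$, a suitable Bayesian mixture loses at most as much as the best member of $C$ and $\rho$ together, up to a logarithmic remainder. In the realizable case we reduce the remainder from the known $8\log T$ to one nat plus an arbitrarily slowly growing function, which is optimal.
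\end{abstract}

\section{Introduction}
A forecaster watches a sequence $x_1,x_2,\dots$ of letters from a finite alphabet $\X$, and announces a probability distribution for each letter before it appears. Nothing is assumed about the measure $\nu$ that produces the sequence. The forecaster is charged the log loss and is judged against a given set $C$ of other predictors, the experts. Its regret after $T$ steps is the amount by which its expected loss exceeds that of the best expert. The standard approach is to put a prior on $C$ and predict with the Bayesian mixture. Ryabko~\cite{R16} discovered that this can fail: for some $C$, sublinear regret is achievable, but each mixture has linear regret.

Three questions follow. {\em How large can the gap be? Does it affect other ways of combining the experts? What does the best prior still guarantee?}

We show that the gap can be as large as the trivial bounds permit. The achievable regret can stay below any given $\epsilon>0$ forever, while the regret of every Bayesian predictor grows at the rate $\log|\X|$ per step (Theorem~\ref{th:main}). The only property of Bayesian prediction used in the proof is that it {\em respects unanimity}: when all the experts issue the same forecast, it issues that forecast too. Thus the lower bound applies to every rule that averages or selects the experts' forecasts, however the weights are chosen. Nearly the same gap remains when the experts are stationary and mixing and keep their forecasts away from zero (Theorem~\ref{th:stat}).

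We then prove a matching upper bound. Write $L_T(\nu,\rho)$ for the loss of $\rho$ on $\nu$. For every $C$ and every predictor $\rho$ there is a Bayesian predictor $\phi$ over $C$ with
\begin{equation}\label{eq:intro}
 L_T(\nu,\phi)\le L_T(\nu,\mu)+L_T(\nu,\rho)+\text{a small remainder}
\end{equation}
for all $\nu$, all $\mu\in C$ and all $T$ (Theorem~\ref{th:up}). The sum cannot be improved, whatever the growth rates of its two terms, and we determine the leading order of the remainder (Theorem~\ref{th:sharp}). In particular, when sublinear regret is achievable, the best prior at most doubles the asymptotic loss of the best expert. On stationary data it has no asymptotic regret, whatever $C$ is.

\noindent{\bf Prior work.}
The theorem of \cite{R16}, which reappears in \cite{R19,R20}, uses three letters. It contrasts regret $o(T)$ with regret at least $cT$ along a subsequence of times, and its proof gives any $c<\log2$. It is proved for Bayesian predictors only, with the informal suggestion that the same example defeats MDL and expert-advice methods. That example does admit a successful rule that averages the experts' forecasts (Remark~\ref{r:old}), so a different construction is needed. We keep its central idea: the experts are indexed by sequences, and each gives exponentially small probability to its own sequence. For parametric models, Marsden, Duchi and Valiant~\cite{MDV} obtain gaps of the type $\sqrt T$ versus $\log T$ between predictors taken from the model and mixtures. Vituri and Feder~\cite{VF} study mixtures restricted to a misspecified model, mainly for smooth parametric families.

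For arbitrary $C$, the known positive results concern the realizable case $\nu\in C$ and its neighbourhood. If vanishing average loss is achievable on $C$, a mixture achieves it \cite{R10}. This extends to measures that some expert predicts with vanishing average loss \cite{R11}, and to sets whose minimax loss is positive \cite{R17}. The finite-time result of \cite{R19,R20} says that some mixture $\phi$ satisfies
$$
 L_T(\mu,\phi)\le L_T(\mu,\rho)+8\log T+O(\log\log T)\qquad\text{for all }\mu\in C.
$$
It is also shown in \cite{R19} that the excess loss cannot always be bounded by a constant, and the gap between the two bounds is left open. Theorem~\ref{th:up} closes this gap, and it also gives a finite-time form of the result of \cite{R11}.

For one fixed $T$, inequality \eqref{eq:intro} is essentially the four-point property of Csisz\'ar and Tusn\'ady~\cite{CT}, or Li's inequality for the reverse information projection~\cite{Li}. What we add is the sharp price of serving all $T$ with one prior. The tools are a minimax argument of the kind used by Sandroni~\cite{San} for testing forecasters, Ville's maximal inequality~\cite{Ville}, and the calibration of running maxima from \cite{SSVV}.

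\section{Preliminaries}
Let $\X=\{0,\dots,k-1\}$ with $k\ge2$, and put $M:=\log k$. Logarithms are natural. We write $x_{1..T}$ for $x_1,\dots,x_T$. A {\em measure} is a probability measure on $\X^\infty$, and $\mu(w)$ is the probability that the sequence begins with the word $w$. A measure is {\em positive} if $\mu(w)>0$ for all $w$. A sequence $\x$ also denotes the measure concentrated on it. Compactness refers to the weak topology, in which convergence means convergence of the probability of each word. Sets of measures are assumed non-empty.

A {\em predictor} assigns to each history $w$ a distribution on $\X$, its {\em forecast}. The products of the forecasts define a measure, denoted by the same letter. Following \cite{R16}, the loss of $\rho$ on $\nu$ and its regret with respect to $\mu$ are
$$
 L_T(\nu,\rho):=E_\nu\log\frac{\nu(x_{1..T})}{\rho(x_{1..T})},\qquad
 R^\nu_T(\mu,\rho):=L_T(\nu,\rho)-L_T(\nu,\mu),
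$$
the regret being $-\infty$ if $L_T(\nu,\mu)=\infty$. Put $R_T^\nu(C,\rho):=\sup_{\mu\in C}R^\nu_T(\mu,\rho)$ and
$$
 \bar L(\nu,\rho):=\limsup_{T\to\infty}\frac1TL_T(\nu,\rho),\qquad
 \bar R^\nu(C,\rho):=\sup_{\mu\in C}\limsup_{T\to\infty}\frac1TR^\nu_T(\mu,\rho).
$$
If $\mu(w)\le e^r\rho(w)$ for all $w\in\X^T$, then $R_T^\nu(\mu,\rho)\le r$ for every $\nu$.

A {\em Bayesian predictor over $C$} is a measure $\phi=\int\mu\,dW(\mu)$, where the prior $W$ is concentrated on a measurable subset of $C$. It is {\em discrete} if this subset can be taken countable.

\begin{definition}
Let $C$ be a set of positive measures. A predictor $\phi$ respects unanimity in $C$ if, after every history at which all members of $C$ give the same forecast, $\phi$ gives this forecast.
\end{definition}
This is a familiar requirement in the pooling of opinions \cite{GZ}. Any predictor whose forecasts lie in the closed convex hull of the experts' current forecasts satisfies it. This includes Bayesian predictors, tempered posteriors, exponential weights with any learning rates, and priors that change with time or with the data. It also includes following an expert selected by maximum likelihood or by two-part MDL. Normalized geometric means of the forecasts respect unanimity as well.

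A {\em gauge} is a non-decreasing unbounded function $g:\N\to(0,\infty)$; it may grow arbitrarily slowly. Finally, $P_{a,p}$ is the distribution on $\X$ that gives probability $p$ to the letter $a$ and $(1-p)/(k-1)$ to each other letter.

\section{Main result}
\begin{theorem}\label{th:main}
For every $\epsilon>0$ and every gauge $g$ there are a compact set $C$ of positive measures, a predictor $\rho$ and a number $T_0$ with the following properties. First,
$$
 R_T^\nu(C,\rho)\le\epsilon\qquad\text{for all $\nu$ and all }T.
$$
Second, for every predictor $\phi$ that respects unanimity in $C$, and in particular for every Bayesian predictor over $C$, there are a sequence $\x$ and a measure $\mu\in C$ such that
$$
 R_T^\x(\mu,\phi)\ge T\log|\X|-g(T)\qquad\text{for all }T\ge T_0.
$$
\end{theorem}

The experts in this theorem are non-stationary and occasionally issue extreme forecasts. Both features can be removed at a small cost.

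\begin{theorem}\label{th:stat}
For every $\epsilon>0$ there are $\gamma>0$, a set $C$ of stationary mixing measures whose forecasts give every letter probability at least $\gamma$, and a predictor $\rho$ with the following properties. First, $\sup_\nu R_T^\nu(C,\rho)\le\epsilon\log T+O(1)$. Second, for every $\phi$ that respects unanimity in $C$ there are $\x$ and $\mu\in C$ with
$$
 \liminf_{T\to\infty}\frac1TR_T^\x(\mu,\phi)\ge\log|\X|-\epsilon.
$$
\end{theorem}

\begin{remark}[Theorem~\ref{th:main} is optimal]
One cannot take $\epsilon=0$, since $\mu(w)\le\rho(w)$ for all $w$ forces $\mu=\rho$. Nor can $g$ be replaced by a constant. Let $\phi_1$ and $\phi_2$ follow the experts when they all agree; otherwise let $\phi_1$ forecast uniformly and let $\phi_2$ copy $\rho$. The regret of $\phi_1$ is at most $M$ times the number of steps with disagreement. If the experts agree only finitely often along $\x$, then the regret of $\phi_2$ on $\x$ is bounded above. Hence $\phi=(\phi_1+\phi_2)/2$, which respects unanimity, has $MT-R^\x_T(C,\phi)\to\infty$ for every $\x$. The rate $M$ is also optimal for Bayesian predictors, by \eqref{eq:coarse} below with $\rho$ uniform i.i.d.
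\end{remark}

\begin{remark}[The earlier example]\label{r:old}
In \cite{R16}, each expert issues a fixed Bernoulli forecast $\beta$ as long as the data follow its own binary sequence. Afterwards it issues the point mass $\delta_2$ on a third letter. After each non-empty binary history both forecasts are on offer. Forecast $\beta$ at time 1, then $(1-t^{-2})\beta+t^{-2}\delta_2$ at time $t$ until a 2 has appeared, and $\delta_2$ from then on. This rule averages the experts' forecasts, and since $\prod_{t\ge2}(1-t^{-2})=1/2$, its regret is at most $\log(2T^2)$.
\end{remark}

Here is the idea of the construction. There is one expert for each sequence $\y$, and most of the time it is almost sure that the data will follow $\y$. On such steps any forecaster can be made to lose about $M$ relative to the expert that happens to be right. To make the set learnable we insert rare steps called {\em gates}. At a gate all experts declare the letter 1 to be extremely unlikely. If another letter appears, they all switch to uniform forecasts forever, and there is nothing more to compete for. If 1 appears, they all pay a large toll. A forecaster that ignores their advice and keeps a small constant probability for the letter 1 risks only $\epsilon$, and only once. In return, at each gate that is passed it gains enough to pay for all the steps before the next gate. A forecaster that respects unanimity pays the tolls with the experts, and so has nothing to offset its other losses.

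We give the construction with free parameters, since it is used again in Section~\ref{s:up}. Fix $\epsilon>0$ and put $\theta:=1-e^{-\epsilon}$. Choose gate times $1=t_1<t_2<\cdots$, tolls $c_1,c_2,\ldots\ge0$, and a set $D\subset\N$ that contains no gate time. Call a word {\em open} if it has the letter 1 at every gate time within its length. After a history that is not open, $\rho$ and all the $\mu_\y$, $\y\in\X^\infty$, forecast uniformly. After an open history, their forecasts for $x_t$ are
$$
\begin{array}{l|ccc}
 & t=t_n & t\in D & \text{other }t\\ \hline
 \mu_\y\ \ &\ \ P_{1,\,\theta e^{-c_n}}\ \ &\ \ P_{y_t,\,1-t^{-2}}\ \ &\ \ P_{0,\,1-t^{-2}}\\[2pt]
 \rho & P_{1,\,\theta} & \text{uniform} &\ \ P_{0,\,1-t^{-2}}
\end{array}
$$
Let $C:=\{\mu_\y:\y\in\X^\infty\}$. Its members are positive, and it is compact because $\y\mapsto\mu_\y$ is continuous. Let $n(T)$ be the number of gates up to time $T$, and put
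$$
 s(T):=\sum_{n\le n(T)}c_n,\qquad d(T):=|D\cap[1,T]|.
$$

\begin{lemma}\label{l:gate}
For all $\nu$ and $T$,
\begin{equation}\label{eq:rho}
 R_T^\nu(C,\rho)\le\epsilon+\max_{0\le t\le T}\bigl(Md(t)-s(t)\bigr).
\end{equation}
For every $\phi$ that respects unanimity in $C$ there is $\x$ such that, for all $T$,
\begin{align}
 R_T^\x(\mu_\x,\phi)&\ge Md(T)-\log2,\label{eq:phi}\\
 L_T(\x,\mu_\x)&=s(T)+O(n(T)),\qquad L_T(\x,\rho)=Md(T)+O(n(T)).\label{eq:losses}
\end{align}
\end{lemma}
\begin{proof}
Take $w\in\X^T$, and let $t$ be the length of its longest open prefix. We bound $\mu_\y(w)/\rho(w)$ factor by factor. Among the first $t$ steps, the $n$th gate contributes $e^{-c_n}$, a step in $D$ contributes at most $k$, and any other step contributes 1. If $t<T$, then step $t+1$ is a gate with a letter other than 1, and it contributes at most $1/(1-\theta)=e^\epsilon$. All later steps contribute 1. This proves \eqref{eq:rho}.

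Given $\phi$, define $\x$ recursively. At gates let $x_t=1$. For $t\in D$ let $x_t$ be a letter to which $\phi$ gives probability at most $1/k$ after $x_{1..t-1}$. At other times let $x_t=0$. All prefixes of $\x$ are open. At times $t\notin D$ the experts are unanimous, so $\phi$ and $\mu_\x$ give $x_t$ the same probability. At $t\in D$ the probability given by $\mu_\x$ is at least $k(1-t^{-2})$ times that given by $\phi$. Now \eqref{eq:phi} follows from $\prod_{t\ge2}(1-t^{-2})=1/2$. Finally, the table shows that each of the two remainders in \eqref{eq:losses} equals $n(T)\log(1/\theta)$ plus a number in $[0,\log2]$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Choose the gates so that $g(t_n)\ge Mn+\log2$ for all $n\ge2$. Let $D$ consist of all the other times, and let $c_n:=M(t_{n+1}-t_n)$. Then
$$
 s(t)=M(t_{n(t)+1}-1)\ge Mt\ge Md(t),
$$
so \eqref{eq:rho} gives the first claim. For $T\ge T_0:=t_2$, inequality \eqref{eq:phi} gives
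$$
 R_T^\x(\mu_\x,\phi)\ge MT-Mn(T)-\log2\ge MT-g(t_{n(T)})\ge MT-g(T),
$$
which is the second claim.
\qed\end{proof}

For stationary experts we replace the clock by a counter, which is reset whenever a gate is not passed. Large values of the counter are then rare, and this keeps the set learnable.

\begin{proof}[of Theorem~\ref{th:stat}]
Choose an integer $m\ge2$ and $\eta\in(0,1/2)$ such that
\begin{equation}\label{eq:meta}
 (1-1/m)\log\bigl(k(1-\eta)\bigr)\ge M-\epsilon.
\end{equation}
Put $q:=1+1/\epsilon$ and fix $\delta\in(0,k^{-qm})$.

{\em The experts.} The states are $0,1,2,\dots$, and the multiples of $m$, including 0, are gates. Given $\y\in\X^\infty$, in state $s$ a letter $a$ is drawn from $P_{1,\delta}$ if $s$ is a gate, and from $P_{y_s,1-\eta}$ otherwise. The next state is 0 if $s$ is a gate and $a\ne1$, and is $s+1$ in all other cases. The states form a Markov chain whose transition probabilities do not depend on $\y$. It has the stationary distribution $\pi(s)=\pi(0)\delta^{\lceil s/m\rceil}$.

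Let $\mu_\y$ be the law of the letters when the initial state is drawn from $\pi$, and let $C:=\{\mu_\y:\y\in\X^\infty\}$. The pairs (state, letter) form a stationary, irreducible, aperiodic Markov chain, so $\mu_\y$ is stationary and mixing. Each forecast of $\mu_\y$ is an average of the distributions $P_{1,\delta}$ and $P_{a,1-\eta}$, $a\in\X$. This gives the uniform lower bound $\gamma>0$.

{\em The lower bound.} The word $0^m$ leads from any state to state 0. So after a history that begins with $0^m$ the state is known, and it is the same for all experts. Let $\x:=0^mz_0z_1z_2\dots$, where $z_s=1$ if $m$ divides $s$, and otherwise $z_s$ is a letter to which $\phi$ gives probability at most $1/k$ after the preceding letters. The letter $z_s$ is then read in state $s$. Take $\mu:=\mu_\y$ with $y_s=z_s$ for $s\ge1$.

The first $m$ letters contribute at least $m\log\gamma$ to $R_T^\x(\mu,\phi)$. The gates contribute 0, by unanimity. Every other step contributes at least $\log(k(1-\eta))$. The lower bound now follows from \eqref{eq:meta}.

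{\em The predictor $\rho$.} We estimate the Shtarkov sum $S_N:=\sum_{w\in\X^N}\sup_\y\mu_\y(w)$. Let $\mu_\y^s(w)$ be the probability of $w$ when the initial state is $s$. The pair $(s,w)$ determines the states $s_1,\dots,s_N$ in which the letters are drawn; let $H=H(s,w)$ be the largest of them. If $H(s,w)=h$, then $\mu^s_\y(w)$ depends on $\y$ only through $y_{1..h}$. Let $Y_h$ be the set of the $k^h$ sequences that are 0 after position $h$. Then
$$
 S_N\le\sum_{h\ge0}\ \sum_{\y\in Y_h}\ \sum_{(s,w):\,H(s,w)=h}\pi(s)\mu_\y^s(w)
 =\sum_{h\ge0}k^h\Pr(H=h)=E\,k^H,
$$
because the law of the states is the same for all $\y$. The choice of $\delta$ makes $A:=\sum_s\pi(s)k^{qs}$ finite. By Jensen's inequality and stationarity,
$$
 S_N\le\bigl(E\,k^{qH}\bigr)^{1/q}\le\Bigl(\sum_{t=1}^NE\,k^{qs_t}\Bigr)^{1/q}=(AN)^{1/q}.
$$

For $i\ge1$ let $\rho_i$ be any measure whose restriction to words of length $N=2^i$ is the normalized maximum likelihood distribution $\sup_\y\mu_\y(w)/S_N$ of \cite{Sht}. Summing over continuations gives $\rho_i(w)\ge\mu_\y(w)/S_N$ for all $\y$ and all words of length at most $N$. Put $\rho:=\sum_{i\ge1}\rho_i/(i(i+1))$. Using the least $i\ge1$ with $2^i\ge T$, we get, for every $\nu$,
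$$
 R^\nu_T(C,\rho)\le\frac1q\log(2AT)+\log\bigl(i(i+1)\bigr).
$$
Since $1/q<\epsilon$ and $i\le1+\log_2T$, this is at most $\epsilon\log T+O(1)$.
\qed\end{proof}

\section{Upper bound}\label{s:up}
In Lemma~\ref{l:gate} a Bayesian predictor pays both the tolls, which make up the loss of the best expert, and the cost of the steps in $D$, which makes up the loss of $\rho$. With a suitable prior, nothing worse can happen for any $C$.

\begin{theorem}\label{th:up}
Let $C$ be any set of measures, $\rho$ any predictor and $g$ any gauge. For each of the following inequalities there is a discrete Bayesian predictor $\phi$ over $C$ that satisfies it for all $T$, all $\mu\in C$ and all measures $\nu$. Here $\ell:=L_T(\nu,\mu)$.
\begin{align}
 L_T(\nu,\phi)&\le L_T(\nu,\rho)+\ell+2\log(T+1),\label{eq:coarse}\\
 L_T(\nu,\phi)&\le L_T(\nu,\rho)+\ell+\log(1+\ell)+2\log\log(e+\ell)+7+g(T),\label{eq:fine}\\
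 L_T(\mu,\phi)&\le L_T(\mu,\rho)+1+g(T).\label{eq:real}
\end{align}
If $C$ is compact and the prior is not required to be discrete, then $g(T)$ can be omitted from \eqref{eq:fine} and \eqref{eq:real}.
\end{theorem}

The bound \eqref{eq:coarse} comes from treating each horizon separately and mixing over horizons, which costs a logarithm of $T$. To avoid this cost we control the {\em running maximum} of $\log(\rho/\phi)$ up to a horizon $N$. If the data came from $\phi$ itself, this maximum would have mean at most 1, however large $N$ is. The maximum is convex in $\phi$, so the minimax theorem yields one mixture for which almost the same bound holds under every $\mu\in C$. This mixture serves all $T\le N$ at once. It then remains to mix over a sequence of horizons, which can be as sparse as we like.

\begin{lemma}\label{l:mm}
Fix $N$. For each $w\in\X^N$ let $f_w$ be a real-valued, continuous, convex function on the set of distributions $p$ on $\X^N$ with $p(w)>0$. Suppose that $\sum_{w:p(w)>0}p(w)f_w(p)\le1$ for every distribution $p$. Then for every $C$ and every $\eta>0$ there is a finite convex combination $\phi$ of members of $C$ such that, for all $\mu\in C$, we have $\phi(w)>0$ whenever $w\in\X^N$ and $\mu(w)>0$, and
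$$
 \sum_{w:\mu(w)>0}\mu(w)f_w(\phi)\le1+\eta.
$$
\end{lemma}
\begin{proof}
Identify measures with their restrictions to $\X^N$. Let $\Omega\subset\X^N$ be the union of the supports of the members of $C$. Let $K$ be the closed convex hull of $C$, and let $K^\circ$ be the set of finite convex combinations of members of $C$ that are positive on all of $\Omega$. The set $K^\circ$ is convex, and it is non-empty because $\Omega$ is finite. Mixing with a fixed element of $K^\circ$ shows that it is dense in $K$.

The function $G(p,\phi):=\sum_{w\in\Omega}p(w)f_w(\phi)$ is finite and continuous on $K\times K^\circ$, linear in $p$ and convex in $\phi$. Both sets are convex and $K$ is compact. Under these conditions Sion's minimax theorem \cite{Sion} states that
$$
 \inf_{\phi\in K^\circ}\sup_{p\in K}G(p,\phi)=\sup_{p\in K}\inf_{\phi\in K^\circ}G(p,\phi).
$$
For $p\in K$, take $\phi_n\in K^\circ$ converging to $p$. Then $G(p,\phi_n)$ converges to $\sum_{w:p(w)>0}p(w)f_w(p)\le1$. So the right-hand side is at most 1, and the lemma follows.
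\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:up}]
We may assume that the losses on the right-hand sides are finite. Let $\phi$ be any measure that is positive on the words of length $T$ on which $\mu$ is. Put $r(w):=\rho(w)/\phi(w)$ for these words. For $\alpha>0$, Jensen's inequality gives $E_\nu\log(r^\alpha\mu/\nu)\le\log E_\mu r^\alpha$, where all functions are evaluated at $x_{1..T}$. Therefore
\begin{equation}\label{eq:dv}
 L_T(\nu,\phi)-L_T(\nu,\rho)=E_\nu\log r\le\frac1\alpha\bigl(\ell+\log E_\mu r^\alpha\bigr).
\end{equation}

{\em Step 1: one horizon at a time.} Apply Lemma~\ref{l:mm} with $N=T$, $\eta=1/T$ and $f_w(p)=\rho(w)/p(w)$. By \eqref{eq:dv} with $\alpha=1$, the resulting mixture $\psi_T$ satisfies
$$
 L_T(\nu,\psi_T)\le L_T(\nu,\rho)+\ell+\log(1+1/T).
$$
Then $\phi:=\sum_T\psi_T/(T(T+1))$ satisfies \eqref{eq:coarse}.

{\em Step 2: the running maximum.} Fix $N$. For $w\in\X^N$ and a distribution $p$ with $p(w)>0$, define
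$$
 Z_w(p):=\log\max_{0\le t\le N}\frac{\rho(w_{1..t})}{p(w_{1..t})}.
$$
The term $t=0$ shows that $Z_w(p)\ge0$. As a function of $p$, it is the maximum of the continuous convex functions $\log\rho(w_{1..t})-\log p(w_{1..t})$ over those $t$ with $\rho(w_{1..t})>0$. So it is continuous and convex.

Let $z>0$, and consider the words $v$ of length at most $N$ such that $\rho(v)\ge e^zp(v)>0$, while no proper prefix of $v$ has this property. Their cylinders are disjoint, whence Ville's inequality
$$
 p\{w:Z_w(p)\ge z\}\le\sum_vp(v)\le e^{-z}\sum_v\rho(v)\le e^{-z}.
$$
Thus, under $p$, the variable $Z_w(p)$ is stochastically dominated by a standard exponential variable. Let $F:[0,\infty)\to[0,\infty)$ be continuous, convex and non-decreasing, with $\int_0^\infty F(z)e^{-z}dz=1$. Then $f_w:=F\circ Z_w$ meets the conditions of Lemma~\ref{l:mm}. So for each $\eta>0$ there is a finite mixture $\phi_N$ with
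\begin{equation}\label{eq:F}
 E_\mu F\bigl(Z_{x_{1..N}}(\phi_N)\bigr)\le1+\eta\qquad\text{for all }\mu\in C.
\end{equation}

{\em Step 3: two choices of $F$.} With $F(z)=z$, inequality \eqref{eq:F} gives
\begin{equation}\label{eq:realN}
 L_T(\mu,\phi_N)\le L_T(\mu,\rho)+1+\eta\qquad\text{for all }\mu\in C,\ T\le N.
\end{equation}
Next take $\eta=1$, $\alpha_j:=1-2^{-j}$ and
$$
 F(z):=\sum_{j\ge1}\frac{e^{\alpha_jz}}{2^j\,j(j+1)}.
$$
This function is admissible because $\int_0^\infty e^{\alpha_jz}e^{-z}dz=2^j$. Let $T\le N$, and let $r$ be the ratio defined above for the mixture $\phi_N$ that corresponds to this $F$. By \eqref{eq:F}, $E_\mu r^{\alpha_j}\le B_j:=2^{j+1}j(j+1)$ for all $j$. Choose $j$ with $2^{j-1}\le1+\ell<2^j$. By \eqref{eq:dv},
$$
 L_T(\nu,\phi_N)-L_T(\nu,\rho)\le\ell+\log B_j+\frac{\ell+\log B_j}{2^j-1}.
$$
The fraction is at most $1+\log8$, since $\ell<2^j-1$, $B_j\le8^j$ and $j\le2^j-1$. Moreover, $2^{j+1}\le4(1+\ell)$ and $j+1\le2+\log_2(1+\ell)\le3.5\log(e+\ell)$. As $1+\log8+\log4+2\log3.5<7$, we obtain, for all $\nu$, all $\mu\in C$ and all $T\le N$,
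\begin{equation}\label{eq:fineN}
 L_T(\nu,\phi_N)\le L_T(\nu,\rho)+\ell+\log(1+\ell)+2\log\log(e+\ell)+7.
\end{equation}

{\em Step 4: removing the horizon.} Put $\eta:=g(1)/2$. Take positive weights $v_i$ that sum to 1, with $v_1=e^{-\eta}$, and horizons $N_1<N_2<\cdots$ with $g(N_i)\ge\eta-\log v_{i+1}$. Let $\phi:=\sum_iv_i\phi_{N_i}$, where the $\phi_N$ are the mixtures from \eqref{eq:realN} with this $\eta$, or those from \eqref{eq:fineN}. Given $T$, let $i$ be the least index with $T\le N_i$. Then
$$
 L_T(\nu,\phi)\le L_T(\nu,\phi_{N_i})-\log v_i
 \qquad\text{and}\qquad \eta-\log v_i\le g(T).
$$
This proves \eqref{eq:real} and \eqref{eq:fine}, respectively.

If $C$ is compact, use $\eta=1/N$ in \eqref{eq:realN} instead. For either family of mixtures, the priors of the $\phi_N$ converge weakly along a subsequence to a prior on $C$. Let $\phi$ be its Bayesian predictor. Along this subsequence $\phi_N(w)\to\phi(w)$ for every word $w$. So for each fixed $T$, $\mu$ and $\nu$ we can pass to the limit in \eqref{eq:realN} or \eqref{eq:fineN}.
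\qed\end{proof}

The first bound of the theorem already identifies the kinds of data on which Bayesian prediction can fail.

\begin{corollary}\label{c:data}
{\rm(i)} For every set $\mathcal E$ of measures,
$$
 \sup_C\ \inf_\phi\ \sup_{\nu\in\mathcal E}\bar R^\nu(C,\phi)=\inf_\rho\ \sup_{\nu\in\mathcal E}\bar L(\nu,\rho),
$$
where $\phi$ ranges over the Bayesian predictors over $C$, and $\rho$ over all predictors.

{\rm(ii)} For every $C$ there is a discrete Bayesian predictor $\phi$ over $C$ such that $\bar R^\nu(C,\phi)\le0$ for all stationary $\nu$.

{\rm(iii)} If some $\rho$ has $R^\nu_T(C,\rho)\le r_T$ for all $\nu$ and $T$, then some discrete Bayesian predictor $\phi$ over $C$ satisfies, for all $\nu$ and $T$,
$$
 L_T(\nu,\phi)\le2\inf_{\mu\in C}L_T(\nu,\mu)+r_T+2\log(T+1).
$$
\end{corollary}
\begin{proof}
The predictor in \eqref{eq:coarse} has $\bar R^\nu(C,\phi)\le\bar L(\nu,\rho)$ for all $\nu$. This gives ``$\le$'' in (i), and the choice $C=\mathcal E$ gives ``$\ge$''. For (ii), take B.~Ryabko's predictor $\rho$, which has $\bar L(\nu,\rho)=0$ for every stationary $\nu$ \cite{BR}. For (iii), substitute $L_T(\nu,\rho)\le\ell+r_T$ into \eqref{eq:coarse}.
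\qed\end{proof}

It remains to show that Theorem~\ref{th:up} is sharp. That the gauge is needed for non-compact sets is known: there are a countable $C$ and a $\rho$ such that $\sup_{\mu\in C,\,T}\bigl(L_T(\mu,\phi)-L_T(\mu,\rho)\bigr)=\infty$ for every Bayesian $\phi$ over $C$ \cite{R19}. The next theorem treats the sum of the two losses, the constant 1 in \eqref{eq:real}, and the logarithmic terms in \eqref{eq:fine}.

\begin{theorem}\label{th:sharp}
{\rm(i)} Let $a\ge0$, $0\le b\le M$ and $\epsilon>0$. There are a set $C$ of positive measures and a predictor $\rho$, with $R_T^\nu(C,\rho)\le\epsilon+T\max\{b-a,0\}$ for all $\nu$ and $T$, such that the following holds. For every $\phi$ that respects unanimity in $C$ there are $\x$ and $\mu\in C$ with
\begin{gather*}
 L_T(\x,\mu)=aT+O(\sqrt T),\qquad L_T(\x,\rho)=bT+O(\sqrt T),\\
 L_T(\x,\phi)\ge(a+b)T-O(\sqrt T).
\end{gather*}

{\rm(ii)} For every $c<1$ there are a finite set $C$, a predictor $\rho$ and a number $N$ such that every Bayesian $\phi$ over $C$ has $L_T(\mu,\phi)-L_T(\mu,\rho)>c$ for some $\mu\in C$ and $T\le N$.

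{\rm(iii)} There are a set $C=\{\mu_1,\mu_2,\dots\}$ and measures $\nu,\rho$, with $L_T(\nu,\rho)=0$ and $L_T(\nu,\mu_T)=T$ for all $T$, such that every Bayesian $\phi$ over $C$ has
$$
 L_T(\nu,\phi)\ge T+\log T+\log\log T+\log\log\log T
$$
for infinitely many $T$.
\end{theorem}
Part (i) with $a=b$ shows that the factor 2 in Corollary~\ref{c:data} is needed even when $r_T\le\epsilon$. Part (iii) shows that, for slowly growing gauges, \eqref{eq:fine} becomes false if the coefficient of $\log\log(e+\ell)$ is lowered to 1.

\begin{proof}
(i) Use Lemma~\ref{l:gate} with $t_n=n^2$ and $c_n=a(2n+1)$. Let $D$ consist of the non-squares $t$ with $\lfloor bt/M\rfloor>\lfloor b(t-1)/M\rfloor$. Then $n(t)=\lfloor\sqrt t\rfloor$ and
$$
 at\le s(t)\le a(t+2\sqrt t),\qquad bt-M(1+\sqrt t)\le Md(t)\le bt.
$$
The claims follow from \eqref{eq:rho}--\eqref{eq:losses}.

(ii) Fix positive integers $J$ and $m$, and distinct words $u_1,\dots,u_{J+m-1}$ of a common length $n$. For $i=1,\dots,J$ let $\mu_i$ be uniform on the $m$ sequences $u_z0^i1^\infty$ with $i\le z<i+m$. Let $\rho$ be uniform on the $J+m-1$ sequences $u_z0^\infty$, and put $N:=n+J$.

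Let $\phi=\sum_iv_i\mu_i$, with $v_i:=0$ for $i>J$. For $1\le h\le m$ put $V_{i,h}:=v_i+\dots+v_{i+h-1}$. Then $\phi(u_{i+h-1}0^i)=V_{i,h}/m$, and so
$$
 L_{n+i}(\mu_i,\phi)-L_{n+i}(\mu_i,\rho)=\frac1m\sum_{h=1}^m\log\frac{m}{(J+m-1)V_{i,h}}.
$$
We have $\sum_{i=1}^JV_{i,h}\le h$. By Jensen's inequality, the average of the last display over $i=1,\dots,J$ is at least
$$
 \frac1m\sum_{h=1}^m\log\frac{mJ}{(J+m-1)h}=\log\frac J{J+m-1}+\frac1m\log\frac{m^m}{m!}.
$$
With $J=m^2$ this tends to 1 as $m\to\infty$, by Stirling's formula.

(iii) Let $\nu=\rho$ be concentrated on $0^\infty$. Let $\mu_i$ give probability $e^{-i}$ to $0^i1^\infty$ and the rest to $1^\infty$. For $\phi=\sum_iv_i\mu_i$ we have $\phi(0^T)=\sum_{i\ge T}v_ie^{-i}$. Hence
$$
 \sum_{T\ge1}e^{T-L_T(\nu,\phi)}=\sum_{i\ge1}v_i\sum_{T=1}^ie^{T-i}\le2.
$$
The claim follows because the series $\sum_T1/(T\log T\log\log T)$ diverges.
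\qed\end{proof}

\section{Discussion}
The failure found in \cite{R16} can be as large as possible, and it does not depend on how Bayes' rule distributes its weights. For the sets constructed here, a successful forecaster has to overrule the experts at steps where all of them agree. No change of prior or learning rate does this. Nor does vanishing smoothing of the forecasts help in Theorem~\ref{th:stat}: the experts give the letter 1 the fixed probability $\delta$ at each gate, so changing their common forecast by $o(1)$ changes the regret by $o(T)$. Normalized maximum likelihood with a long horizon succeeds on that set, and so it must overrule the experts.

On the other hand, the failure requires data that are hard to predict in themselves. By Corollary~\ref{c:data}, a family of environments allows Bayesian prediction to compete with every set of experts if and only if its minimax asymptotic loss is zero. Thus stationarity of the data rules the failure out, while stationarity of the experts does not.

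Several questions remain. The problem posed in \cite{R16} of describing the individual sets $C$ for which some prior is optimal on all data is not settled here; Theorems~\ref{th:main} and~\ref{th:stat} show that neither compactness with bounded achievable regret, nor stationarity with mixing, is sufficient. The priors of Theorem~\ref{th:up} come from a minimax argument, and it would be useful to have explicit ones for natural large sets. Finally, our proofs rely on the product form of the log loss, and we do not know what replaces the sum in \eqref{eq:intro} for bounded losses.

\end{document}
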